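\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\gs}{g^{\star}}
\newcommand{\hs}{h^{\star}}
\newcommand{\Td}{\mathsf{T}_{\mathrm{drop}}}
\newcommand{\infn}[1]{\left\|{#1}\right\|_{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{The Exact Burn-In for the Policy Error of Deterministic\\
Value-Iteration-Type Methods in Multichain MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multichain average-reward MDPs, the known $\cO(R/k)$ bounds on the policy error of value-iteration-type methods take effect only after a burn-in of order $R/\epsilon$. Here $R$ bounds the distance from the starting point to a solution of the modified Bellman equations, and $\epsilon$ is the gain gap. We determine this burn-in exactly for deterministic methods that perform $k+1$ Bellman backups at arbitrary vectors and return a stationary policy, in the worst case over finite MDPs of any size and reward range. If $k\le 2R/\epsilon$, the policy error of every such method is unbounded. If $k>2R/\epsilon$, a new method that knows $k$ and $R$ has policy error at most $9R/k$, and no method improves on $2R/(k+1)$. Methods that obey the span condition and return their last greedy policy cannot make this jump: their optimal error after the burn-in is $\Theta\big(R/(k+1-2R/\epsilon)\big)$. In the same model, we show that the dependence of known bounds on the gain-dropping time is necessary, and that the optimal policy error in weakly communicating MDPs is exactly $2R/(k+1)$.
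\end{abstract}

\section{Introduction}

Value Iteration (VI) is usually run in order to obtain a policy. In a weakly communicating average-reward Markov decision process (MDP), a small Bellman error certifies that the greedy policy is good. In a multichain MDP it does not, because a policy may give up a little of the attainable average reward many times over. Lee and Ryu \cite{LR}, who proved the first non-asymptotic rates on the Bellman error in the multichain setup, handle this by waiting until such actions have stopped being greedy. Their theorems apply after a burn-in proportional to $1/\epsilon$, where $\epsilon$ is the smallest positive amount that an action can give up. Zurek and Chen \cite{ZC} later removed the burn-in for the Bellman error. They left open whether the policy error behaves differently, and noted that no comparable lower bound was known for it.

We show that the burn-in cannot be removed for the policy error, and we find its exact length. Let $R$ bound the distance from the starting point to a solution of the modified Bellman equations, and put $K=2R/\epsilon$. For deterministic methods that access the MDP through Bellman backups, the optimal worst-case policy error is infinite through iteration $K$ and is of order $R/k$ from the next iteration on.

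\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Burn-in & Lower bound before & Upper bound after & Lower bound after\\
\hline
Anc-VI \cite{LR} & $K'\ge 6K$ & none & $\frac{8R+K'\infn{\gs}}{k+1}$ & none\\
Shifted Halpern \cite{ZC} & $4K$ & none & $\frac{(26+o(1))R}{k}$ & none\\
\hline
This work, span methods & $K$ & $\infty$ & $\frac{16R}{k+1-K}$ & $\frac{R}{k+1-K}$\\
This work, all methods & $K$ & $\infty$ & $\frac{9R}{k}$ & $\frac{2R}{k+1}$\\
\hline
\end{tabular}
\caption{Worst-case policy error of deterministic methods after $k$ iterations in multichain MDPs of any size and reward range. Here $K=2R/\epsilon$ and $K'=(3\infn{r}+12R+3\infn{\gs})/\epsilon$. Both phases of the method of \cite{ZC} are counted in $k$. Section~\ref{sec:measures} defines the two classes of methods.}
\end{table}

\subsection{Notation and preliminaries}

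Inequalities between vectors, maxima of vectors, and sums of a vector and a scalar are taken coordinatewise. Background on MDPs, including the unichain and weakly communicating classes, can be found in \cite{Put}.

\paragraph{Average-reward MDPs.}
An MDP $(\cS,\cA,P,r)$ has finitely many states and actions, rewards $r(s,a)\in\real$, and transition distributions $P_{sa}$, which we treat as row vectors. A policy $\pi$ is stationary and may be randomized. It has transition matrix $\cP^\pi$, reward vector $r^\pi$, and average reward, or \emph{gain}, $g^\pi\in\real^{\cS}$. For $V\in\real^\cS$, let
\[
Q_V(s,a)=r(s,a)+P_{sa}V,\qquad TV(s)=\max_a Q_V(s,a),\qquad T^\pi V=r^\pi+\cP^\pi V .
\]
An action attaining the maximum is \emph{greedy} for $V$. A greedy policy selects one greedy action at each state.

\paragraph{Modified Bellman equations.}
Given vectors $\gs$ and $\hs$, define
\[
d(s,a)=\gs(s)-P_{sa}\gs,\qquad b(s,a)=\gs(s)+\hs(s)-Q_{\hs}(s,a).
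\]
As in \cite{LR}, the pair $(\gs,\hs)$ is a \emph{solution} of the modified Bellman equations if $d\ge0$, $b\ge 0$, and every state has an action with $d=b=0$. A solution always exists, and $\gs$ is then the optimal gain \cite[Section~9.1]{Put}.

\paragraph{Gain gap and gain-dropping time.}
An action with $d(s,a)>0$ is \emph{gain-dropping}. The \emph{gain gap} is the smallest positive value of $d$, or $\infty$ if there is none. It is the quantity $\epsilon$ of \cite[Theorems~1 and~2]{LR}. The \emph{gain-dropping time} $\Td$ of \cite{ZC} is the largest expected total number of gain-dropping actions taken, over deterministic policies and initial states. It is always finite. In weakly communicating MDPs, which include unichain MDPs, $\gs$ is constant, so the gap is $\infty$ and $\Td=0$.

\paragraph{Starting point.}
Replacing $r(s,a)$ by $r(s,a)+P_{sa}V^0-V^0(s)$ moves a starting point $V^0$ to $0$ and moves $\hs$ to $\hs-V^0$. It changes neither $d$ nor any $g^\pi$. We therefore take $V^0=0$. For $R,\epsilon\in(0,\infty)$, let $\cC(R,\epsilon)$ be the class of MDPs that have gain gap at least $\epsilon$ and a solution with $\infn{\hs}\le R$. Throughout,
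\[
K=2R/\epsilon .
\]

\paragraph{Value Iteration and its variants.}
Standard VI is $V^j=TV^{j-1}$. The relaxed and anchored variants, with the coefficients used in \cite[Theorems~1 and~2]{LR}, are
\[
V^j=\tfrac12V^{j-1}+\tfrac12TV^{j-1}\quad\text{(Rx-VI)},\qquad
V^j=\tfrac{2}{j+2}V^0+\tfrac{j}{j+2}TV^{j-1}\quad\text{(Anc-VI)}.
\]

\subsection{Prior works}

\paragraph{Value Iteration in multichain MDPs.}
The asymptotic theory is due to Schweitzer and Federgruen \cite{SF77,SF79}. Lee and Ryu \cite{LR} bounded the Bellman and policy errors of Rx-VI and of Anc-VI, a Halpern iteration \cite{Hal}, after a burn-in. Zurek and Chen \cite{ZC} estimate the gain with standard VI and then run a shifted Halpern iteration. They obtain Bellman error $\cO(R/k)$ without a burn-in. Their policy error is at most $(\frac{20}{3}\Td+26+o(1))R/k$, and the $\Td$ term disappears once $k\ge4K$. Wang and Atia \cite{WA} adapt this method to robust MDPs and prove that its greedy policies are optimal after a finite, instance-dependent number of iterations.

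\paragraph{Nonlinear operations on the iterates.}
Taking a maximum of shifted iterates to obtain a sub-eigenvector is a device from nonlinear Perron--Frobenius theory \cite{GG}. Allamigeon, Gaubert, Katz and Skomra \cite{AGKS} use sub- and super-eigenvectors to bound the number of oracle calls needed to solve mean-payoff games. Our Theorem~\ref{thm:wc-upper} is a direct application of that device. Truncated iterates were used by Fruit et al.\ \cite{FPLO} to enforce a bound on the span of the bias.

\paragraph{Complexity lower bounds.}
Zwick and Paterson \cite{ZP} showed that VI can take pseudo-polynomially many steps to find optimal strategies in mean-payoff games. Under the span condition, chains that release information one state per iteration give lower bounds for discounted MDPs \cite{GGC} and average-reward MDPs \cite{LR}. The instances in \cite{LR} have a single action and hence no policy error. A policy-error lower bound for one particular algorithm, RVI Q-learning, appears in \cite{RVIQ}. We combine the chain idea with a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}.

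\subsection{Contribution}

All lower bounds below are for deterministic methods, with no limit on the number of states or actions. Rewards are unrestricted unless a range is stated.

\paragraph{Exact burn-in.}
Theorem~\ref{thm:burnin} shows that for $k\le K$, $\epsilon\le1$ and rewards in $[0,1]$, every method has worst-case policy error $1$. Theorem~\ref{thm:floor} gives a method, using $k$ and $R$, whose error is at most $9R/k$ whenever $k>K$. Since Bellman error $\cO(R/k)$ is attainable before the burn-in ends, this answers the question in \cite[Section~3.2]{ZC} of whether the two optimal rates differ in that regime.

\paragraph{Optimal rates.}
The optimal policy error in weakly communicating MDPs is exactly $2R/(k+1)$ (Theorems~\ref{thm:wc-upper} and~\ref{thm:wc-lower}). Among MDPs with $\Td\le\theta$, where $\theta\ge1$, it is $(2\theta+\cO(1))R/k$ (Corollary~\ref{cor:tdrop}).

\paragraph{Cost of the span condition.}
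For $k>K$, methods that obey the span condition and return their last greedy policy have optimal error $\Theta(R/(k+1-K))$ (Theorems~\ref{thm:span-upper} and~\ref{thm:span-lower}). At the first iteration after the burn-in, this is worse than the unrestricted optimum by a factor of order $k$.

\section{Performance measures}\label{sec:measures}

The \emph{policy error} of $\pi$ is $\infn{\gs-g^\pi}$, and the \emph{Bellman error} of $V$ is $\infn{TV-V-\gs}$.

A \emph{$k$-step method} is a deterministic procedure of the following form. It knows $\cS$, $\cA$, $k$ and the parameters of the class of MDPs. For $t=0,\dots,k$, it chooses any $W^t\in\real^\cS$ on the basis of earlier replies and receives the whole table $Q_{W^t}$. It then returns a policy. This count includes the backup that extracts a greedy policy from $V^k$, so $k$ iterations of VI, Rx-VI or Anc-VI form a $k$-step method. The optimal policy error is
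\[
\cE_k(R,\epsilon)=\inf_{\text{$k$-step methods}}\ \ \sup_{\text{MDPs in }\cC(R,\epsilon)}\infn{\gs-g^\pi}.
\]
A \emph{span method} is a $k$-step method that queries $V^0=0,V^1,\dots,V^k$ with
\begin{equation}\label{eq:span}
V^{j}\in\mathrm{span}\{TV^i-V^i: 0\le i<j\}
\end{equation}
and returns a greedy policy for $V^k$. Condition \eqref{eq:span} is the span condition of \cite{LR}.

We use three facts, in which $(\gs,\hs)$ is any solution. The first two are variants of standard estimates and are proved in Appendix~\ref{app:prelim}.

\begin{fact}[cf.\ {\cite[Lemma~3.3]{ZC}}]\label{fact:tube}
Let $t\ge0$ and $\infn{V-t\gs-\hs}\le R$. Then $\infn{TV-(t+1)\gs-\hs}\le R$, and every action that is greedy for $V$ satisfies $t\,d(s,a)\le 2R$.
\end{fact}

\begin{fact}[cf.\ {\cite[Corollary~2.2]{ZC}}]\label{fact:policy}
If $\pi$ is deterministic and $T^\pi V-V\ge\gs-\delta$ for a scalar $\delta$, then
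\[
\infn{\gs-g^\pi}\le\delta+\Td\max_s d(s,\pi(s)).
\]
\end{fact}

\begin{fact}[{\cite[Corollary~2]{LR}}]\label{fact:anc}
Suppose that no action is gain-dropping. After $i\ge1$ iterations of Anc-VI from any starting point $U$, every greedy policy has policy error at most $8\infn{U-\hs}/(i+1)$.
\end{fact}

Facts~\ref{fact:tube} and~\ref{fact:policy} ask two things of the last iterate. It should lie within $R$ of $t\gs+\hs$ for some $t>K$, and $TV-V$ should nowhere be far below $\gs$. Standard VI reaches $t=k$, but its Bellman error need not decay. Rx-VI and Anc-VI damp the Bellman error, but reach only $t=k/2$ and $t=k/3$.

\section{Floored Value Iteration}\label{sec:floor}

Given $k\ge1$ and $R$, let $n=\lceil k/2\rceil$ and $\delta=9R/k$. \emph{Floored Value Iteration} computes $V^1,\dots,V^n$ by standard VI, sets $F^n=V^n$, and continues with
\begin{equation}\label{eq:floor}
F^{j+1}=F^j+\frac{F^j+2R}{j}-\delta,\qquad V^{j+1}=\max\{TV^j,\,F^{j+1}\}\tag{Fl-VI}
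\end{equation}
for $j=n,\dots,k$. It returns a greedy policy $\pi_k$ for $V^k$. The vector $V^{k+1}$ is needed only in the analysis.

The \emph{floor} $F^j$ extrapolates $V^n$ at a slope slightly below $\gs$, so it keeps the iterates from dropping suddenly. It also falls behind them quickly enough to be inactive at the last step. No averaging takes place, and $V^k$ stays within $R$ of $k\gs+\hs$. The following theorem is proved in Appendix~\ref{app:floor}.

\begin{theorem}\label{thm:floor}
Let $k\ge1$, and let the MDP have a solution with $\infn{\hs}\le R$. Then \ref{eq:floor} satisfies
\[
TV^k-V^k\ge\gs-\frac{9R}{k},\qquad \infn{\gs-g^{\pi_k}}\le\frac{(2\Td+9)R}{k}.
\]
If the MDP is in $\cC(R,\epsilon)$ and $k>K$, then $\infn{\gs-g^{\pi_k}}\le 9R/k$.
\end{theorem}

The method does not use $\epsilon$ or $\Td$. The theorem controls only one side of the Bellman error, which is all that Fact~\ref{fact:policy} needs.

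\section{Delayed anchoring and policy selection}\label{sec:two}

We next give upper bounds for span methods and for weakly communicating MDPs. Both follow quickly from known ideas, and both will be matched by lower bounds. The proofs are in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:span-upper}
Let $k>K$ and $n=\lfloor K\rfloor+1$. Run $n$ iterations of standard VI, followed by $k-n$ iterations of Anc-VI started and anchored at $V^n$. On every MDP in $\cC(R,\epsilon)$, a greedy policy $\pi_k$ for the last iterate of this span method satisfies
\[
\infn{\gs-g^{\pi_k}}\le\frac{8R}{\lceil k-K\rceil}\le\frac{16R}{k+1-K}.
\]
\end{theorem}

When the gain is constant, it is enough to run standard VI and let each state choose the iteration from which it takes its action.

\begin{theorem}\label{thm:wc-upper}
Let $k\ge0$, and let the MDP have a solution with $\gs$ constant and $\infn{\hs}\le R$. Let $V^0,\dots,V^{k+1}$ be the iterates of standard VI, let $\pi_j$ be greedy for $V^j$, and set
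\[
c=\frac{\min_s V^{k+1}(s)}{k+1},\qquad j(s)\in\operatorname*{argmax}_{0\le j\le k}\big\{V^{j+1}(s)-jc\big\},\qquad \pi(s)=\pi_{j(s)}(s).
\]
Then $\infn{\gs-g^\pi}\le 2R/(k+1)$.
\end{theorem}

\section{Complexity lower bound}\label{sec:lower}

The theorems of this section are proved in Appendix~\ref{app:lower}. The first two do not assume the span condition.

\paragraph{Necessity of the burn-in.}
Through iteration $K$, a method can be made to lose the entire range of the rewards.

\begin{theorem}\label{thm:burnin}
Let $0<\epsilon\le1$, $0\le\zeta\le1-\epsilon$, $m\ge2$, and $0\le k\le(1-\zeta)K$. For every $k$-step method, there is an MDP in $\cC(R,\epsilon)$ with $m$ actions, rewards in $[0,1]$, and a state $s_0$ such that the returned policy $\pi$ satisfies
\[
\gs(s_0)=1,\qquad g^\pi(s_0)\le\frac{1/m+\zeta}{\epsilon}.
\]
The term $1/m$ can be omitted if $\pi$ is deterministic. If $\zeta=0$, the MDP has fewer than $2^{k+3}$ states and $\Td=1/\epsilon$. If $\zeta>0$, it has $\cO((k+1)^3/\zeta)$ states.
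\end{theorem}

For example, take $\zeta=0$ and $m=2$. A method that returns deterministic policies then earns gain $0$ at a state whose optimal gain is $1$.

In the construction, every action at $s_0$ starts a journey of $k$ steps that each pay $1-\epsilon$. One journey ends in an absorbing state with reward $1$. The others lead back to $s_0$, except that they fall into a trap with probability $\epsilon$. The correct action runs a total deficit of $k\epsilon$ along the way, and a vector with $\infn{\hs}\le R$ can absorb this deficit as long as $k\epsilon\le2R$. One wrong decision costs only $\epsilon$, but a stationary policy repeats it until it is trapped. The main work is to hide the destinations from arbitrary queries.

\paragraph{Exact optimality in weakly communicating MDPs.}
The same hiding argument applies when the gain is constant.

\begin{theorem}\label{thm:wc-lower}
Let $k\ge0$ and $m\ge2$. For every $k$-step method, there is a unichain MDP with $m$ actions, fewer than $2^{k+3}$ states, rewards in $[-2R,2R]$, and a solution with $\infn{\hs}=R$, such that the returned policy satisfies
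\[
\infn{\gs-g^\pi}\ge\frac{2R\,(1-1/m)}{k+1+1/m}.
\]
If $\pi$ is deterministic, the error equals $2R/(k+1)$.
\end{theorem}

As $m\to\infty$, this meets the upper bound of Theorem~\ref{thm:wc-upper}. The optimal policy error is therefore exactly $2R/(k+1)$ in both the unichain and the weakly communicating class. For multichain MDPs, we obtain our main result.

\begin{corollary}\label{cor:main}
For all $R,\epsilon\in(0,\infty)$,
\[
\cE_k(R,\epsilon)=\infty\quad\text{if }k\le\frac{2R}{\epsilon},\qquad\qquad
\frac{2R}{k+1}\le\cE_k(R,\epsilon)\le\frac{9R}{k}\quad\text{if }k>\frac{2R}{\epsilon}.
\]
In particular, for every finite $\delta\ge9\epsilon/2$, the least $k$ with $\cE_k(R,\epsilon)\le\delta$ is $\lfloor2R/\epsilon\rfloor+1$.
\end{corollary}
\begin{proof}
Multiplying the rewards by $B>0$ multiplies $\hs$, the gap and all gains by $B$, and a query to either MDP can be simulated by a query to the other. For $k\le K$ and $B\ge\epsilon$, apply Theorem~\ref{thm:burnin} to $(R/B,\epsilon/B)$ with $\zeta=0$ and let $m\to\infty$. This gives $\cE_k(R,\epsilon)\ge B$ for every such $B$. For $k>K$, use Theorems~\ref{thm:floor} and~\ref{thm:wc-lower}, recalling that unichain MDPs have infinite gap. The last claim holds because $9R/k<9\epsilon/2$ when $k>K$.
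\end{proof}

\begin{corollary}\label{cor:tdrop}
Let $k\ge1$ and $\theta\ge1$. Over MDPs with $\Td\le\theta$ and a solution with $\infn{\hs}\le R$, the optimal worst-case policy error of $k$-step methods lies between $2\theta R/k$ and $(2\theta+9)R/k$.
\end{corollary}
\begin{proof}
The upper bound is in Theorem~\ref{thm:floor}. For the lower bound, apply Theorem~\ref{thm:burnin} to the class $\cC(k/(2\theta),1/\theta)$ with $\zeta=0$, multiply the rewards by $2\theta R/k$, and let $m\to\infty$.
\end{proof}

\paragraph{Optimal rate under the span condition.}
For span methods, the iterations spent on the burn-in do not count towards the rate.

\begin{theorem}\label{thm:span-lower}
Let $k>K$. There is an MDP in $\cC(R,\epsilon)$ with two actions and $\cO(k^2)$ states such that, for every sequence satisfying \eqref{eq:span} and every greedy policy $\pi_k$ for $V^k$,
\[
\infn{\gs-g^{\pi_k}}\ge\frac{R}{k+1-K}.
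\]
\end{theorem}

This matches Theorem~\ref{thm:span-upper} up to a factor of $16$, and it holds even if the coefficients in \eqref{eq:span} are chosen with full knowledge of the MDP. At $k=\lfloor K\rfloor+1$, every span method has worst-case error at least $R/2$, whereas \ref{eq:floor} has error at most $9R/k$. One component of the construction also locates the burn-ins of the two methods of \cite{LR}, at $4R/\epsilon$ and $6R/\epsilon$.

\begin{corollary}\label{cor:LR}
Let $k\ge1$, and set $\alpha_k=k/2$ for Rx-VI and $\alpha_k=k/3$ for Anc-VI. If $\alpha_k<K$, the policy error at iteration $k$ is unbounded over $\cC(R,\epsilon)$. If $\alpha_k>K$, it is at most the Bellman error on every MDP in $\cC(R,\epsilon)$.
\end{corollary}

\paragraph{Discussion.}
The number of states in a lower bound must grow with $k$, since $|\cS|+1$ queries reveal the whole MDP. Theorem~\ref{thm:burnin} uses exponentially many states to reach $k=K$ and gain exactly $0$. Polynomially many in $k$ and $1/\epsilon$ suffice to come within any fixed fraction of both. Lee and Ryu raised the possibility that a method could gain by leaving the span. Theorems~\ref{thm:floor} and~\ref{thm:span-lower} show that this happens for the policy error, by an unbounded factor when $k-K=o(K)$. For $k\ge2K$, the two optimal errors are within a constant factor.

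\section{Conclusion}

For deterministic methods that use Bellman backups and return a stationary policy, the worst-case burn-in for the policy error is exactly $2R/\epsilon$. The burn-in of \cite{LR} can be shortened to this value and no further, and the optimal order $R/k$ is attainable as soon as it ends.

Three questions remain open. We place the optimal constant after the burn-in only between $2$ and $9$. We do not know whether the jump to $\cO(R/k)$ can be achieved without knowing $R$. Finally, Theorems~\ref{thm:burnin} and~\ref{thm:wc-lower} allow randomized policies but do not cover methods that randomize their queries.

\begin{thebibliography}{99}
\bibitem{AGKS} X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044, 2022.
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
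\bibitem{FPLO} R.~Fruit, M.~Pirotta, A.~Lazaric, and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
\bibitem{GG} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Transactions of the AMS}, 356, 2004.
\bibitem{GGC} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 71, 2023.
\bibitem{Hal} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bulletin of the AMS}, 73, 1967.
\bibitem{LR} J.~Lee and E.~K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward MDPs. \emph{ICLR}, 2025. arXiv:2504.09913.
\bibitem{RVIQ} Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720, 2026.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
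\bibitem{Put} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{SF77} P.~J. Schweitzer and A.~Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. \emph{Mathematics of Operations Research}, 2, 1977.
\bibitem{SF79} P.~J. Schweitzer and A.~Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. \emph{Advances in Applied Probability}, 11, 1979.
\bibitem{WA} Y.~Wang and G.~Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
\bibitem{ZC} M.~Zurek and Y.~Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910, 2025.
\bibitem{ZP} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science}, 158, 1996.
\end{thebibliography}

\appendix

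\section{Preliminaries}\label{app:prelim}

By the definitions of $b$ and $d$, for every $t\in\real$ and $E\in\real^\cS$,
\begin{equation}\label{eq:Q}
Q_{t\gs+\hs+E}(s,a)=(t+1)\gs(s)+\hs(s)+P_{sa}E-b(s,a)-t\,d(s,a).
\end{equation}

\begin{proof}[Proof of Fact~\ref{fact:tube}]
Apply \eqref{eq:Q} with $E=V-t\gs-\hs$. The quantity $P_{sa}E-b-td$ is at most $R-td\le R$ for every action, and at least $-R$ for an action with $b=d=0$. Its maximum over actions therefore lies in $[-R,R]$, and a maximizing action satisfies $-R\le R-td$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:policy}]
Let $\Pi$ be the Ces\`aro limit of the powers of $\cP^\pi$. It is stochastic, $\Pi\cP^\pi=\Pi$, and $g^\pi=\Pi r^\pi$. Hence $g^\pi=\Pi(T^\pi V-V)\ge\Pi\gs-\delta$. Let $d^\pi=\gs-\cP^\pi\gs\ge0$. For every $N$,
\[
\gs-(\cP^\pi)^N\gs=\sum_{t<N}(\cP^\pi)^td^\pi\le\Td\max_s d^\pi(s).
\]
Averaging over $N$ gives the same bound for $\gs-\Pi\gs$. Since $g^\pi\le\gs$, the claim follows.
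\end{proof}

\section{Omitted proofs in Section~\ref{sec:floor}}\label{app:floor}

The first lemma shows that the floor never lifts an iterate too high and is inactive at the end.

\begin{lemma}\label{lem:floor}
Under the assumptions of Theorem~\ref{thm:floor}, $\infn{V^j-j\gs-\hs}\le R$ for $0\le j\le k+1$, and $V^{k+1}=TV^k$.
\end{lemma}
\begin{proof}
For $j\le n$, the bound follows from Fact~\ref{fact:tube}. For $j\ge n$, put $u^j=(F^j+2R)/j$. The recursion for the floor gives
\[
F^{j+1}-F^j=u^j-\delta,\qquad u^{j+1}=u^j-\frac{\delta}{j+1}.
\]
Since $F^n=V^n\le n\gs+\hs+R$ and $4R/n\le\delta$, we have
\[
u^j\le u^n\le\gs+\frac{\hs+3R}{n}\le\gs+\delta .
\]
Thus $F^{j+1}-F^j\le\gs$, and $F^j\le j\gs+\hs+R$ for $n\le j\le k+1$. Taking a maximum with $F^j$ therefore preserves both sides of the bound in Fact~\ref{fact:tube}, and the first claim follows by induction.

Let $N=k+1$ and $S=\sum_{i=n+1}^N1/i$. Then $F^N=Nu^n-N\delta S-2R$, so
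\[
F^N-(N\gs+\hs-R)\le\Big(\frac Nn-1\Big)\hs+\frac{3RN}{n}-R-N\delta S\le NR\Big(\frac4n-\frac2N-\frac{9S}{k}\Big).
\]
We check that $S\ge\frac k9\big(\frac4n-\frac2N\big)$, using the inequality between arithmetic and harmonic means. If $k=2n-1$, then
\[
S\ge\frac{2n}{3n+1}\ge\frac{2n-1}{3n}=\frac k9\Big(\frac4n-\frac2N\Big).
\]
If $k=2n$, then
\[
S\ge\frac{2(n+1)}{3n+2}\ge\frac{4(3n+2)}{9(2n+1)}=\frac k9\Big(\frac4n-\frac2N\Big),
\]
where the second inequality is $18n^2+27n+9\ge18n^2+24n+8$. In both cases, $F^N\le N\gs+\hs-R\le TV^k$ by Fact~\ref{fact:tube}.
\end{proof}

Define $e^j=V^j-j\gs-\hs+R$, which is nonnegative by Lemma~\ref{lem:floor}. We want $e^{j+1}\ge e^j-\delta$. Gain-dropping actions obstruct a direct induction, so we prove a stronger inequality whose extra term pays for them.

\begin{lemma}\label{lem:invariant}
For $n\le j\le k$, we have $e^{j+1}\ge\frac{j+1}{j}e^j-\delta$.
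\end{lemma}
\begin{proof}
We use induction on $j$. Fix a state $s$.

Suppose first that $V^j(s)=F^j(s)$, which always holds for $j=n$. Since $V^{j+1}\ge F^{j+1}$ and $\hs+R\ge0$,
\[
e^{j+1}(s)-e^j(s)\ge\frac{V^j(s)+2R}{j}-\delta-\gs(s)=\frac{e^j(s)+\hs(s)+R}{j}-\delta\ge\frac{e^j(s)}{j}-\delta .
\]

Otherwise $j>n$ and $V^j(s)=Q_{V^{j-1}}(s,a)$ for some action $a$. Write $b=b(s,a)$ and $d=d(s,a)$. By \eqref{eq:Q},
\[
e^j(s)=P_{sa}e^{j-1}-b-(j-1)d .
\]
We also have $V^{j+1}(s)\ge Q_{V^j}(s,a)$. Using \eqref{eq:Q}, the induction hypothesis, and $b\ge0$, in that order,
\begin{align*}
e^{j+1}(s)&\ge P_{sa}e^j-b-jd\\
&\ge\tfrac{j}{j-1}P_{sa}e^{j-1}-b-jd-\delta\\
&\ge\tfrac{j}{j-1}\big(P_{sa}e^{j-1}-b-(j-1)d\big)-\delta=\tfrac{j}{j-1}e^j(s)-\delta .
\end{align*}
This suffices because $e^j(s)\ge0$ and $\frac{j}{j-1}\ge\frac{j+1}{j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
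Lemmas~\ref{lem:floor} and~\ref{lem:invariant} give $TV^k-V^k-\gs=e^{k+1}-e^k\ge-\delta$. Lemma~\ref{lem:floor} and Fact~\ref{fact:tube} give $d(s,\pi_k(s))\le2R/k$ for all $s$. If the gap is at least $\epsilon$ and $k>K$, this forces $d(s,\pi_k(s))=0$. Both bounds on the policy error now follow from Fact~\ref{fact:policy}.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:span-upper}}

Since $\frac{i}{i+2}\big(\frac{i-1}{3}+1\big)=\frac i3$, Fact~\ref{fact:tube} and induction give
\[
\infn{V^{n+i}-(n+i/3)\gs-\hs}\le R\qquad(0\le i\le k-n).
\]
As $n>K$, every action that is greedy for one of $V^n,\dots,V^k$ has $d=0$. If $k=n$, Fact~\ref{fact:tube} gives $TV^k-V^k\ge\gs-2R$, and Fact~\ref{fact:policy} finishes the proof.

Suppose $k>n$. Replace each gain-dropping action by a copy of an action at the same state with $b=d=0$. This leaves $TV^n,\dots,TV^k$ unchanged, and $\pi_k$ remains greedy and keeps its gain. The new MDP has the solution $(\gs,\hs+n\gs)$ and no gain-dropping action. Fact~\ref{fact:anc} with $U=V^n$ bounds the error by $8R/(k-n+1)$. Finally, $k-n+1=\lceil k-K\rceil\ge(k+1-K)/2$. \qed

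\subsection{Proof of Theorem~\ref{thm:wc-upper}}

Let $U=\max_{0\le j\le k}(V^j-jc)$. For each state $s$, monotonicity and the choice of $j(s)$ give
\[
T^\pi U(s)\ge V^{j(s)+1}(s)-j(s)c=c+\max_{1\le j\le k+1}\big(V^j(s)-jc\big)\ge c+U(s).
\]
The last step uses $V^{k+1}-(k+1)c\ge0=V^0$. By Fact~\ref{fact:tube}, $V^{k+1}\ge(k+1)\gs-2R$. Since $\gs$ is constant, $c\ge\gs-2R/(k+1)$ and $d\equiv0$. Apply Fact~\ref{fact:policy} to $U$. \qed

\section{Omitted proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Hiding the destination of an action}

A deterministic transition is exposed by a query with distinct coordinates. We therefore replace each state of a path by a large set of states. On that set we construct two distributions with disjoint, or nearly disjoint, supports that the queries do not distinguish.

\begin{lemma}\label{lem:split}
Let $L$ be a finite set. Vectors $W^0,\dots,W^i\in\real^L$ arrive one at a time, and each may depend on the earlier replies. One can reply to $W^t$ with a number $c_t$, and after the last reply produce a partition $L=L^+\cup L^-$ and distributions $\mu^+,\mu^-$ on $L$, such that
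\[
\mu^+W^t=\mu^-W^t=c_t\quad(0\le t\le i),\qquad\mu^+(L^+)=1 .
\]
If $|L|=2^{i+2}$, this can be done with $\mu^-(L^+)=0$. For any nonempty $L$, it can be done with $\mu^-(L^+)\le2(i+2)/|L|$.
\end{lemma}
\begin{proof}
For the first claim, maintain a family of distributions with pairwise disjoint supports, starting with the $2^{i+2}$ point masses. When $W^t$ arrives, sort the family by the mean of $W^t$, and let $c_t$ be the average of the two middle means. Pair each member of the lower half with a distinct member of the upper half. Replace each pair by a convex combination under which $W^t$ has mean $c_t$. This halves the family, keeps the supports disjoint, and preserves the common means of the earlier vectors. After $i+1$ rounds, two distributions $\mu^\pm$ remain. Let $L^+$ be the support of $\mu^+$.

For the second claim, we use the vertex argument familiar from discrepancy theory \cite{BF}. Let $c_t$ be the uniform average of $W^t$. The polytope
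\[
\Big\{f\in[0,1]^L:\ \sum_sf(s)=\tfrac{|L|}{2},\quad\sum_sf(s)W^t(s)=\tfrac{|L|}{2}c_t\ \ (0\le t\le i)\Big\}
\]
contains the constant vector $1/2$. It is cut from the cube by $i+2$ equations, so a vertex $f$ has at most $i+2$ coordinates in $(0,1)$. Take $\mu^+=2f/|L|$, $\mu^-=2(1-f)/|L|$ and $L^+=\{f>0\}$.
\end{proof}

A \emph{corridor} with reward $c$ consists of disjoint layers $L_0,\dots,L_k$. Each layer has a partition $L_i=L_i^+\cup L_i^-$ and distributions $\mu_i^\pm$ on $L_i$ with $\mu_i^+(L_i^+)=1$. For $i\ge1$, every action at a state of $L_i^\pm$ pays $c$ and moves according to $\mu_{i-1}^\pm$. The \emph{leak} of the corridor is $\sum_{i=0}^k\mu_i^-(L_i^+)$. A trajectory started from $\mu_k^+$ enters $L_0$ in $L_0^+$ with probability $1$. By a union bound, one started from $\mu_k^-$ does so with probability at most the leak.

At a \emph{decision state}, all $m$ actions pay the same reward. One \emph{correct} action moves according to $\mu_k^+$, and the others move according to $\mu_k^-$. A \emph{design} specifies the reward $c$, a fixed set of extra states, and a rule for the states outside $L_1\cup\dots\cup L_k$. The rule says which of these are decision states, gives all their rewards, and gives the transitions of those that are not decision states. It may depend on the corridor only through $L_0^\pm$ and $\mu_0^\pm$.

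\begin{lemma}\label{lem:hide}
Fix a design, a $k$-step method and $\zeta\in[0,1)$. One can choose a corridor with leak at most $\zeta$, and choose the correct actions, so that the returned policy gives the correct action probability at most $1/m$ at every decision state. This probability is $0$ if the policy is deterministic. The corridor has $2^{k+3}-4$ states if $\zeta=0$, and $\cO((k+1)^3/\zeta)$ states otherwise.
\end{lemma}
\begin{proof}
Take $|L_i|=2^{i+2}$ if $\zeta=0$, and $|L_i|=\lceil2(k+1)(k+2)/\zeta\rceil$ otherwise. In layer $i$, run the corresponding procedure of Lemma~\ref{lem:split} on the restrictions of the queries $W^0,\dots,W^i$, and call its replies $c_{i,0},\dots,c_{i,i}$. The resulting leak is at most $\zeta$.

When $W^t$ arrives, first pass it to the procedures of all layers $i\ge t$. The partitions and distributions of layers $0,\dots,t$ are now fixed. Answer the query as follows.
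\begin{itemize}
\item For every action at a state of $L_i$ with $i>t$, report $c+c_{i-1,t}$.
\item For every action at a decision state, report its reward plus $c_{k,t}$.
\item At all other states, the rewards and transitions are already fixed. Report the true values.
\end{itemize}
After the method returns its policy, declare an action of least probability to be correct at each decision state.

In the completed MDP, $\mu_i^+W^t=\mu_i^-W^t=c_{i,t}$ whenever $t\le i$. Hence every reported table equals $Q_{W^t}$, whichever partitions and correct actions were chosen later. The method is deterministic, so on this MDP it makes the same queries and returns the same policy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:burnin}}

Let $\eta=\epsilon/(1-\zeta)$, so that $\epsilon\le\eta\le1$ and $k\eta\le2R$. Apply Lemma~\ref{lem:hide} to the following design, which has corridor reward $1-\eta$ and two extra states $s_0$ and $o$.
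\begin{itemize}
\item The state $s_0$ is the only decision state, and it pays $1$.
\item The state $o$ is absorbing and pays $0$.
\item Each state of $L_0^+$ is absorbing and pays $1$.
\item Each state of $L_0^-$ pays $1-\eta$. It moves to $s_0$ with probability $1-\eta$ and to $o$ with probability $\eta$.
\end{itemize}
For a corridor state $s$, let $\psi(s)$ be the probability that a trajectory from $s$ first meets $L_0$ in $L_0^+$. Then $\mu_k^+\psi=1$ and $z:=\mu_k^-\psi\le\zeta$. Define
\begin{gather*}
\gs(s_0)=1,\qquad\gs(o)=0,\qquad\hs(s_0)=\hs(o)=-R,\\
\gs(s)=1-\eta+\eta\psi(s),\qquad\hs(s)=-R+(k-i)\eta\psi(s)\qquad(s\in L_i).
\end{gather*}
Since $k\eta\le2R$, we have $\infn{\hs}\le R$.

We verify that this is a solution. For $s\in L_i$ with $i\ge1$, we have $P_{sa}\psi=\psi(s)$. Thus $d=0$ and
\[
Q_{\hs}(s,a)=1-\eta-R+(k-i+1)\eta\psi(s)=\gs(s)+\hs(s).
\]
At each absorbing state, the reward equals $\gs$, so $b=d=0$. On $L_0^-$, we have $r=\gs=P_{sa}\gs=1-\eta$ and $\hs=P_{sa}\hs=-R$, so again $b=d=0$. At $s_0$, every action has $b=0$, because $\hs=-R$ on $L_k$. The correct action has $d=0$, and the others have $d=\eta(1-z)\ge\epsilon$. The MDP is therefore in $\cC(R,\epsilon)$.

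Let $q$ be the probability that $\pi$ gives to the correct action, and let $u=q+(1-q)z\le q+\zeta$. An excursion from $s_0$ is absorbed in $L_0^+$ with probability $u$, is absorbed at $o$ with probability $(1-u)\eta$, and otherwise returns to $s_0$. Hence
\[
g^\pi(s_0)=\frac{u}{u+(1-u)\eta}\le\frac u\eta\le\frac{q+\zeta}{\epsilon}.
\]
By Lemma~\ref{lem:hide}, $q\le1/m$, and $q=0$ if $\pi$ is deterministic.

Finally, let $\zeta=0$. The only gain-dropping actions are the incorrect ones at $s_0$. From $s_0$, a deterministic policy that uses one of them does so a geometric number of times with mean $1/\epsilon$. No other initial state gives more, so $\Td=1/\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:wc-lower}}

Apply Lemma~\ref{lem:hide} with $\zeta=0$ to the following design, which has corridor reward $0$ and no extra states. The states of $L_0^-$ are the decision states and pay $-2R$. Each state of $L_0^+$ pays $2R$ and moves according to $\mu_0^-$.

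Under any policy and from any state, the chain eventually makes a move according to $\mu_0^-$. A fixed state in the support of $\mu_0^-$ is thus accessible from every state, and the MDP is unichain. Set $\gs=0$ and $\hs=\pm R$ on $L_i^\pm$. Then $d\equiv0$, the incorrect actions have $b=2R$, and all other actions have $b=0$. So this is a solution.

Let $\nu$ be the stationary distribution of the returned policy, and let $x=\nu(L_0^-)$. Conservation of flow gives $\nu(L_i)=x$ for $1\le i\le k$. It also gives $\nu(L_0^+)=qx$, where $q$ is a weighted average of the probabilities of the correct actions. Therefore $x=1/(k+1+q)$ and
\[
g^\pi=-2Rx+2Rqx=-\frac{2R(1-q)}{k+1+q}.
\]
Here $q\le1/m$, and $q=0$ if $\pi$ is deterministic. \qed

\subsection{Proof of Theorem~\ref{thm:span-lower}}

A span method weights the rewards along a path by coefficients $w_0,\dots,w_k$. We use two families of components. The first forces the sum of the weights to be at least $K$ times their maximum. The second forces the weights to taper off. The two requirements conflict unless enough iterations remain after $K$.

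Let
\[
M=\lfloor2(k-K)\rfloor+2,\qquad\delta=\frac{2R}{M}\ge\frac{R}{k+1-K},\qquad G=\max\{\epsilon,\delta\}.
\]

\paragraph{Construction.}
The MDP is the disjoint union of components $A_\tau$ and $B_\tau$ for $0\le\tau\le k$. Each component has a root $x_0$, and the two actions coincide at all its other states. At the root, action~1 starts a deterministic path $x_0\to x_1\to\dots\to x_{k+1}$, where $x_{k+1}$ is absorbing. The step out of $x_t$ pays $\gamma-2R$ if $t=\tau$, and $\gamma$ otherwise. On this path, set $\gs=\gamma$, and set $\hs(x_t)=-R$ for $t\le\tau$ and $\hs(x_t)=R$ for $t>\tau$.
\begin{itemize}
\item In $A_\tau$, take $\gamma=G$. Action~2 pays $G$ and enters a deterministic path $y_1\to\dots\to y_k$, whose states pay $G-\epsilon$. From $y_k$, the chain moves to the root with probability $1-\epsilon/G$, and otherwise to an absorbing state $o$ with reward $0$. Set $\gs(y_t)=G-\epsilon$, $\gs(o)=0$, and $\hs=-R$ on these states.
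\item In $B_\tau$, take $\gamma=0$ and $\ell=k+1-\tau$. Action~2 pays $-\delta\ell$ and is the first step of a cycle $x_0\to z_{\ell-1}\to\dots\to z_0=x_0$ of length $\ell$, whose other steps pay $0$. For $\ell=1$, this is a self-loop. Set $\gs=0$ and $\hs=-R$ on the cycle.
\end{itemize}
Action~2 has $(d,b)=(\epsilon,0)$ at the root of $A_\tau$, and $(d,b)=(0,\delta\ell)$ at the root of $B_\tau$. All other actions have $d=b=0$. The MDP is therefore in $\cC(R,\epsilon)$, and it has $\cO(k^2)$ states. A policy that takes action~2 at a root has error $G\ge\delta$ there in $A_\tau$, and error $\delta$ there in $B_\tau$. It suffices to show that action~2 is the only greedy action at some root.

\paragraph{Values at the roots.}
Fix a sequence satisfying \eqref{eq:span}, together with coefficients that represent each $V^j$. We claim that there are numbers $w_{j,t}$, depending only on these coefficients, such that
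\begin{equation}\label{eq:weights}
V^j(s_1)=\sum_{t=1}^jw_{j,t}\,r(s_t)
\end{equation}
whenever $s_1,\dots,s_j$ are not roots and $s_t$ moves deterministically to $s_{t+1}$ for $t<j$. Indeed, $(TV^0-V^0)(s_1)=r(s_1)$. For $1\le i<j$, we have $(TV^i-V^i)(s_1)=r(s_1)+V^i(s_2)-V^i(s_1)$, which by induction is a fixed linear combination of $r(s_1),\dots,r(s_{i+1})$. This proves \eqref{eq:weights}.

Write $w_0=1$, $w_t=w_{k,t}$ for $1\le t\le k$, and $\alpha=\sum_{t=1}^kw_t$. By \eqref{eq:weights},
\begin{equation}\label{eq:roots}
\begin{aligned}
Q_{V^k}(x_0,1)&=\gamma(1+\alpha)-2Rw_\tau&&\text{in $A_\tau$ and $B_\tau$},\\
Q_{V^k}(x_0,2)&=G(1+\alpha)-\epsilon\alpha&&\text{in $A_\tau$}.
\end{aligned}
\end{equation}

In $B_\tau$, we claim that $V^j(z_i)=0$ whenever $0\le i<\ell$ and $j\le\tau+i$. Suppose that $j<\tau$ and $V^j$ vanishes on the cycle. Then $Q_{V^j}(x_0,1)=0$ by \eqref{eq:weights}, while $Q_{V^j}(x_0,2)<0$. So $TV^j-V^j$ vanishes on the cycle. By \eqref{eq:span} and induction, $V^j$ vanishes on the cycle for all $j\le\tau$, which proves the case $i=0$. If the claim holds for $i-1$, then $(TV^j-V^j)(z_i)=-V^j(z_i)$ for $j\le\tau+i-1$. Another induction on $j$ gives the claim for $i$. Since $\tau+\ell-1=k$, we obtain $V^k(z_{\ell-1})=0$, and hence
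\[
Q_{V^k}(x_0,2)=-\delta(k+1-\tau)\qquad\text{in }B_\tau .
\]

\paragraph{The contradiction.}
Suppose that action~1 is greedy at every root. Then
\[
Kw_\tau\le\alpha,\qquad w_\tau\le\frac{k+1-\tau}{M}\qquad(0\le\tau\le k).
\]
The second inequality at $\tau=0$ gives $M\le k+1$. Let $\bar w=\max_{0\le\tau\le k}w_\tau\ge1$. Then $w_t/\bar w\le\min\{1,(k+1-t)/M\}$ for every $t$, whatever the sign of $w_t$. It follows that
\[
K\le\frac{\alpha}{\bar w}\le\sum_{i=1}^k\min\Big\{1,\frac iM\Big\}=k-\frac{M-1}{2}<K,
\]
where the last step uses $M-1>2(k-K)$. This is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:LR}}

For both methods, Fact~\ref{fact:tube} and induction give $\infn{V^k-\alpha_k\gs-\hs}\le R$. If $\alpha_k>K$, no greedy action is gain-dropping, and Fact~\ref{fact:policy} bounds the policy error by the Bellman error.

If $\alpha_k<K$, take the component $A_0$ alone, with any $G\ge\epsilon$. It belongs to $\cC(R,\epsilon)$, and the derivation of \eqref{eq:weights} and \eqref{eq:roots} uses only $k\ge1$. At the absorbing state $x_{k+1}$, the iteration gives $V^k=\alpha_kG$, while \eqref{eq:weights} gives $V^k=\alpha G$. Thus $\alpha=\alpha_k$, and \eqref{eq:roots} yields
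\[
Q_{V^k}(x_0,2)-Q_{V^k}(x_0,1)=2R-\epsilon\alpha_k>0 .
\]
The greedy policy takes action~2 and has error $G$, which is arbitrarily large. \qed

\end{document}
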